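# The Sample Size Threshold of the Spike-and-Slab LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spike-and-Slab LASSO is computed by following a path of warm-started fits, whereas its theory concerns the global mode and the posterior distribution. We determine what the path itself can achieve. For a Gaussian design with $p$ predictors, $q\ll p$ of them active and well above the noise level, an EM implementation of the path selects the true model once the sample size exceeds $2q_{\rm eff}\log(p/q)$. Here $q_{\rm eff}\le q$ is an explicit function of the coefficient magnitudes, which the procedure does not need to know. This is 4.7 times fewer observations than the LASSO needs for Gaussian coefficients, and 5.9 times fewer for Laplace coefficients. For widely dispersed coefficients, $n/q\to\infty$ is enough. We also prove a matching lower bound. Below the threshold, every procedure built from $o(n/\log p)$ adaptively chosen convex penalized regressions, solved to polynomial precision, fails. This holds even if the procedure knows the coefficient values and has unlimited computing power between fits.

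*Keywords:* High-dimensional Regression; Path-following; Phase Transition; Reweighted LASSO; Spike-and-Slab; Variable Selection.

## 1 Introduction

Non-convex penalties are usually justified by their global optimum and usually computed through a sequence of convex problems. Whether such a sequence can reach a signal that is beyond the LASSO is a question about the sequence. We answer it for the Spike-and-Slab LASSO (*SSL*) of Ročková and George (2018).

Consider the linear model

$$Y=X\beta_0+\varepsilon,\tag{1.1}$$

where $X=[X_1,\dots,X_p]$ is $n\times p$, and all entries of $X$ and $\varepsilon$ are independent $\mathcal N(0,1)$. Let $S$ be the support of $\beta_0$, and write $q=|S|$ and $L=\log(p/q)$. Even without noise, $\ell_1$ minimization needs $(2+o(1))qL$ observations, whatever the magnitudes of the coefficients (Donoho and Tanner, 2009; Amelunxen et al., 2014). The guarantees for multi-stage and path-following methods (Zhang, 2010; Fan et al., 2014; Wang et al., 2014) rest on restricted eigenvalue conditions under which the LASSO is already accurate.

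The *SSL* path runs in an unusual direction. It starts from a dense, barely penalized fit and then sharpens the spike, so that coefficients pass into the slab in decreasing order of size. Its first fits may be very inaccurate. We show that its fate is decided by the *effective sparsity*

$$q_{\rm eff}=\sup_{x>0}\frac{N(x)}{x^2},\qquad N(x)=\sum_{j:\,|\beta_{0j}|\le x}\beta_{0j}^2.\tag{1.2}$$

Our contributions are as follows.

(1) When $n\asymp qL$, the path selects $S$ exactly if $n\ge(1+\delta)\,2q_{\rm eff}L$. It uses $O(\log p)$ weighted LASSO fits, with a fixed or a self-adaptive mixing weight.

(2) With a larger constant in place of 2, the same holds as soon as $n/q\to\infty$. For dispersed signals, this removes the logarithmic price of not knowing the support.

(3) If $n\asymp qL$ and $n\le(1-\delta)\,2q_{\rm eff}L$, no adaptive sequence of $o(n/\log p)$ convex fits of polynomial precision succeeds. No complexity conjecture is involved. Within this budget, no other prior, penalty or reweighting rule has a lower threshold than the *SSL*.

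That reweighting can outperform $\ell_1$ minimization was observed by Candès et al. (2008), and for decaying signals by Wang and Yin (2010). Khajehnejad et al. (2015) proved a strict improvement for a two-step scheme, without determining its exact size. Thresholds for non-convex penalties have also been computed through message passing and the replica method (Zheng et al., 2017; Morita et al., 2026). The ratio in (1.2) is familiar from successive interference cancellation (Fletcher et al., 2012; Joseph and Barron, 2014). A threshold of the same form arises in the state evolution of Bayesian message passing with a known prior (Takeuchi, 2025). We are not aware of an earlier proof of a sharp threshold for a reweighted LASSO path.

On the negative side, Celentano and Montanari (2022) bound the accuracy of one convex fit. Celentano et al. (2020) treat a bounded number of first-order iterations. Gamarnik and Zadik (2022) and Bandeira et al. (2022) give geometric and low-degree evidence of hardness for signals of equal magnitudes. Our bound allows a nearly linear number of complete, badly conditioned convex optimizations on the same data.

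Section 2 defines the path and Section 3 examines the effective sparsity. Section 4 states the results and Section 5 discusses them. The longer proofs are in the Appendix.

## 2 The Spike-and-Slab LASSO Path

Consider a Laplace spike with rate $\lambda_0$, a Laplace slab with rate $\lambda_1$, and a mixing weight $\theta$. The slab probability of a coefficient $b$ and its adaptive penalty are

$$p^\star_\theta(b)=\Big[1+\frac{\lambda_0(1-\theta)}{\lambda_1\theta}e^{-(\lambda_0-\lambda_1)|b|}\Big]^{-1},\qquad \lambda^\star_\theta(b)=\lambda_1p^\star_\theta(b)+\lambda_0[1-p^\star_\theta(b)].$$

We study the EM variant of the *SSL*, with one step on each rung of a geometric ladder.

**Definition 2.1.** *Fix $D\ge1$, $a\ge2$ and $\gamma\in(0,1/16]$. Put*

$$\lambda_1=p^{-D-a-2},\qquad \bar\lambda=12\sqrt{n\log p},\qquad \lambda_0^{(k)}=\min\{p^{-D}(1+\gamma)^k,\bar\lambda\}.$$

*Start from $\beta^{(0)}=0$. With $\lambda_0=\lambda_0^{(k)}$ and any $\theta=\theta^{(k)}\in[p^{-2},2/3]$, let $\beta^{(k+1)}$ be any vector at which*

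$$\tfrac12\|Y-Xb\|^2+\sum_{j=1}^p\lambda^\star_\theta(\beta^{(k)}_j)\,|b_j|\tag{2.1}$$

*is within 1 of its minimum. Stop after $\lceil3\log p\rceil$ steps at $\bar\lambda$. Report the last iterate $\widehat\beta$ and the model $\widehat S=\{j:p^\star_\theta(\widehat\beta_j)>1/2\}$.*

The values $\theta^{(k)}$ may depend on the data. A constant value gives the separable penalty. The choice $(1+\widehat q)/(1+2p)$, where $\widehat q$ is the current model size, is the usual approximate update for the non-separable penalty with $\theta\sim\mathcal B(1,p)$.

The relevant feature of the prior is that its relative weights $w(b)=\lambda^\star_\theta(b)/\lambda_0$ switch from one to zero.

**Lemma 2.1.** *Let $d=(\log p)/\lambda_0$ and $\bar a=2(D+a+7)$, and suppose $\bar\lambda\le p$. On every rung, $w(b)\ge1-1/p$ and $p^\star_\theta(b)<1/2$ when $|b|\le ad$. Likewise, $w(b)\le1/p$ and $p^\star_\theta(b)>1/2$ when $|b|\ge\bar ad$.*

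*Proof.* The factor $\lambda_0(1-\theta)/(\lambda_1\theta)$ lies in $[p^{a+1},p^{D+a+5}]$, and $\lambda_1/\lambda_0\le p^{-2}$. Hence $p^\star_\theta(b)\le1/p$ in the first case and $1-p^\star_\theta(b)\le p^{-2}$ in the second. □

## 3 The Effective Sparsity

Ordering the nonzero magnitudes as $\beta_{(1)}\ge\dots\ge\beta_{(q)}$, we can write

$$q_{\rm eff}=\max_{j\le q}\ \sum_{i\ge j}\beta_{(i)}^2\big/\beta_{(j)}^2.$$

Thus $1\le q_{\rm eff}\le q$, with $q_{\rm eff}=q$ only when all magnitudes agree.

Here is why this quantity appears. Put $m=n/(2L)$. Lemma 4.1 below shows that a weighted fit behaves like soft-thresholding of $\beta_0$ itself, at levels $w_jt$, where $mt^2$ is the noise variance plus the squared error of the fit. If all coefficients above $x$ are in the slab, this error is at most about $N(x)$. Hence $t\lesssim x\sqrt{q_{\rm eff}/m}$. When $m>q_{\rm eff}$, coefficients somewhat below $x$ survive the thresholding and enter the slab in turn.

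Suppose the nonzero coefficients are a common multiple of independent copies of a variable $B$. By the Glivenko–Cantelli theorem, $q_{\rm eff}/q$ tends to $\sup_x x^{-2}\mathsf E[B^2;|B|\le x]$. Table 1 gives some values.

| Law of $B$ | Limit of $q_{\rm eff}/q$ | *SSL* threshold | LASSO threshold |
|---|---|---|---|
| $\pm1$ | 1 | $2qL$ | $2qL$ |
| Uniform on $[-1,1]$ | 1/3 | $0.667\,qL$ | $2qL$ |
| Gaussian | 0.214 | $0.428\,qL$ | $2qL$ |
| Laplace | 0.170 | $0.340\,qL$ | $2qL$ |

Table 1: Sample size thresholds for four coefficient distributions.

The gain can be unbounded. For magnitudes $p^{j/q}$, $1\le j\le q$, summing a geometric series gives $q_{\rm eff}L\le q/2+\log p$.

## 4 Asymptotic Considerations

Limits are taken as $p\to\infty$. We use two conditions:

**(A)** $L\to\infty$, $q=o(n)$ and $n=O(qL)$.

**(B)** $\|\beta_0\|\le p^D$ and $\beta_{(q)}\sqrt{n/\log p}\to\infty$.

The letter $C$ denotes absolute constants whose value may change.

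### 4.1 Above the Threshold

We begin with a description of one weighted fit. It holds for all weights at once, which permits reuse of the data. Call $j$ *misplaced at level $x$* if either $j\notin S$ and $w_j<1-1/p$, or $|\beta_{0j}|>x$ and $w_j>1/p$.

**Lemma 4.1.** *Assume (A) and $m\ge1$. There is a sequence $\xi\to0$ such that, with probability tending to one, the following holds for all $\lambda_0,x>0$ and $w\in[0,1]^p$. Let $b$ minimize $\frac12\|Y-Xb\|^2+\lambda_0\sum_jw_j|b_j|$ to within 1, and define*

$$t^2=\frac{1+\|b-\beta_0\|^2}{m},\qquad b^*_j={\rm sign}(\beta_{0j})(|\beta_{0j}|-w_jt)_+,\qquad \kappa=\frac{\lambda_0}n+\frac1{m\lambda_0}.$$

*If at most $\phi m$ coordinates are misplaced at level $x$, then*

$$\|b-b^*\|^2\le Cm\{(\phi+\xi)t^2+\kappa t\},\tag{4.1}$$

$$t\le\sqrt{\{1+N(x)\}/m}+C\sqrt{\phi+\xi}\;t+C\sqrt{\kappa t}.\tag{4.2}$$

*Proof.* Appendix 6.2.1.

Let $\beta^{\rm or}$ be the least squares estimator on the true support.

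**Theorem 4.1.** *Assume (A) and (B), and let $a$ exceed a sufficiently large absolute constant. Suppose that one of the following holds:*

*(i) for a fixed $\delta\in(0,1]$, we have $n\ge(1+\delta)\,2q_{\rm eff}L$, $n\ge\delta qL$ and $\gamma\le\delta/16$;*

*(ii) $n\ge C_0\,q_{\rm eff}L$, where $C_0$ is a sufficiently large constant depending only on $(a,D)$.*

*Then, with probability tending to one, $\widehat S=S$ and $\|\widehat\beta-\beta^{\rm or}\|^2\le C/n$. If (2.1) is minimized exactly, the support of $\widehat\beta$ is $S$, and it remains $S$ under any further steps with $\lambda_0\ge\bar\lambda$.*

*Proof.* Appendix 6.2.2.

The last statement is the stabilization of the path that Ročková and George (2018) observed numerically. For the magnitudes $p^{j/q}$ with $q\ge\log p$, part (ii) applies however slowly $n/q$ diverges.

### 4.2 Below the Threshold

We now describe a class of competitors which may use any convex penalties, separable or not.

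**Definition 4.1.** *A convex scheme with $K\ge1$ calls and precision $\Lambda\ge p$ is a measurable, possibly randomized procedure of the following form. It first sees $Y$ and $X'Y$. At call $k$, using everything seen so far, it chooses a number $\varsigma_k\in[\Lambda^{-1},1]$ and a $\Lambda^{-1}$-strongly convex function $f_k$ with $\Lambda$-Lipschitz gradient and $\|\nabla f_k(0)\|\le\Lambda$. It then sees*

$$b_k=\arg\min_b\Big\{\tfrac12\|Y-Xb\|^2+f_k(b)-\varsigma_k\langle Z_k,b\rangle\Big\},\tag{4.3}$$

*together with $Xb_k$ and $X'Xb_k$. Here $Z_k\sim\mathcal N(0,I_p)$ is drawn afresh. Its output is an arbitrary function of what it has seen.*

The regularity conditions and the small random term express finite numerical precision. For example, to perform the step (2.1), replace $|b_j|$ by its Huber smoothing of width $\Lambda^{-1/2}$, add $\|b\|^2/(2\Lambda)$, and take $\varsigma_k=1/\Lambda$. Let $\Lambda$ be a large fixed power of $p$. Comparison with $b=0$ shows that, with probability tending to one, both the original and the modified minimizers have norm at most a power of $p$ not depending on $\Lambda$. The error in (2.1) is therefore $p^{O(1)}\Lambda^{-1/2}\le1$.

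So the *SSL* path can be run as a convex scheme with $K=O(\log p)$. In the same sense, the class contains the adaptive LASSO, SLOPE, reweighted $\ell_1$ and $\ell_2$ methods, and the local linear approximation of Zou and Li (2008). A steep quadratic penalty evaluates the least squares gradient near any chosen point, so gradient iterations are included as well.

**Theorem 4.2.** *Assume (A) and $n\asymp qL$. Let $\beta_0$ be a uniformly random permutation of a fixed $q$-sparse vector of norm at most $\Lambda$. This vector may be known to the scheme. Suppose that, for a fixed $\delta\in(0,1)$ and some $x>0$,*

$$n\le(1-\delta)\,2L\,\frac{1+N(x)}{x^2}.\tag{4.4}$$

*If $K\log\Lambda=o(n)$, then the output $\widetilde\beta$ of any convex scheme satisfies*

$$1+\|\widetilde\beta-\beta_0\|^2\ge(1-o_P(1))\{1+N(x)\}.$$

*Proof.* Appendix 6.3.

To first order, the scheme does no better than estimating all coefficients below $x$ by zero. The two theorems locate the threshold.

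**Corollary 4.1.** *Assume (A), (B) and $\log^2p=o(n)$, with the coordinates of $\beta_0$ in random order. Suppose $q_{\rm eff}/q\to\alpha_*>0$ and $n/(2qL)\to\alpha>0$.*

*(a) If $\alpha>\alpha_*$, the SSL path with a small fixed $\gamma$ selects $S$ with probability tending to one.*

*(b) If $\alpha<\alpha_*$, every convex scheme with $K\log\Lambda=o(n)$ selects $S$ with probability tending to zero. This includes the SSL path run as above.*

*Proof.* Part (a) is Theorem 4.1. For (b), enlarge $\Lambda$ to a fixed power if necessary, and take $x$ attaining (1.2). Then (4.4) holds and $N(x)\ge q_{\rm eff}\beta_{(q)}^2\to\infty$. Append one call with a ridge penalty that is tiny on the selected set and huge elsewhere. When that set is $S$, the call returns $\beta^{\rm or}$ up to $o_P(1)$. Since $\|\beta^{\rm or}-\beta_0\|=o_P(1)$, Theorem 4.2 shows that this event has vanishing probability. □

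## 5 Discussion

Dynamic posterior exploration was introduced as a practical way to find a good mode. Our results show that it also has an optimality property. The same ladder of priors reaches, for each distribution of magnitudes, the best threshold available to a convex scheme designed for that distribution. The advantage over the LASSO comes from differences between the magnitudes. When they are all equal, no reweighting rule in this class lowers the constant 2.

The results have limits. They concern independent Gaussian predictors, and the error terms decay slowly with $p/q$. Theorem 4.1 treats the EM path with a very diffuse slab, and does not cover coordinate ascent. Theorem 4.2 concerns fits of finite precision, although $\Lambda$ may be as large as $e^{o(n/K)}$. It does not cover every polynomial-time algorithm. Some bound on $K$ is unavoidable, since $p$ calls can reveal $X'X$ and computation between calls is free.

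## 6 Appendix

Write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$. Matrix norms are operator norms. Let $\bar X=[X,\varepsilon]$ and $S^c=\{1,\dots,p\}\setminus S$.

### 6.1 Properties of the Design

We use two published facts besides standard Gaussian concentration.

The first is the inequality of Gordon (1988), in the form given by Thrampoulidis et al. (2015). If $\psi$ is continuous and $g\in\mathbb R^n$, $\tilde g\in\mathbb R^{p+1}$ are independent standard normal vectors, then for every $c$,

$$\mathsf P\Big(\min_{\|h\|=1}\{\|\bar Xh\|+\psi(h)\}<c\Big)\le2\,\mathsf P\Big(\min_{\|h\|=1}\{\|g\|-\langle\tilde g,h\rangle+\psi(h)\}\le c\Big).\tag{6.1}$$

The second follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-e^{-n}$, every half-space $H\subset\mathbb R^n$ satisfies

$$\tfrac12\mathsf P(X_1\in H)-\omega\le\tfrac1p\#\{j:X_j\in H\}\le2\,\mathsf P(X_1\in H)+\omega,\tag{6.2}$$

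where $\omega=Cn\log(ep/n)/p$. Under (A), $\omega=O(L^2e^{-L})$.

**Lemma 6.1.** *Assume (A) and let $\xi=(q/n)^{1/3}+L^{-1/2}$. With probability tending to one:*

*(a) $\|\bar Xh\|\ge(1-\xi)\sqrt n\|h\|-\sqrt{2L}\|h_{S^c}\|_1$ for all $h\in\mathbb R^{p+1}$;*

*(b) $\|\bar Xh\|\le(1+\xi)\sqrt n\|h\|$ whenever $h_{S^c}=0$;*

*(c) every $y\in\mathbb R^n$ equals $Xz$ for some $z$ with $\|z\|_1\le(1+\xi)\|y\|/\sqrt{2L}$.*

Part (c) is a sharp form of the quotient property used by Wojtaszczyk (2010).

*Proof.* For (a), use (6.1) with $\psi(h)=\sqrt{2L}\|h_{S^c}\|_1$. For unit $h$, the quantity $\langle\tilde g,h\rangle-\psi(h)$ is at most the square root of

$$\sum_{j\in S\cup\{p+1\}}\tilde g_j^2+\sum_{j\in S^c}(|\tilde g_j|-\sqrt{2L})_+^2.$$

This sum has mean at most $q+1+pe^{-L}=2q+1=o(\xi^2n)$. Also $\|g\|=\sqrt n+O_P(1)$, and (a) follows. Part (b) is the usual bound on the norm of an $n\times(q+1)$ Gaussian matrix.

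For (c), let $u$ be a unit vector. The half-space $\{y:\langle u,y\rangle\ge\sqrt{2L}/(1+\xi)\}$ has Gaussian measure at least $e^{-L+\sqrt L}/(C\sqrt L)\gg\omega$. By (6.2), it contains a column of $X$. Thus $\|X'u\|_\infty\ge\sqrt{2L}/(1+\xi)$ for all unit $u$, which is the dual form of (c). □

### 6.2 Proofs of Section 4.1

#### 6.2.1 Proof of Lemma 4.1

Work on the event of Lemma 6.1. Put $h=b-\beta_0$, $h^*=b^*-\beta_0$, $r=Y-Xb$ and $\tilde t^2=(1+\|h^*\|^2)/m$. Let $W(b)=\sum_{j\in S}w_j|b_j|$, and let $F$ be the objective divided by $\lambda_0$.

Lemma 6.1(a), applied to $(h,-1)$, gives $\|h_{S^c}\|_1\ge(1-\xi)mt-\|r\|/\sqrt{2L}$. Since $h^*$ vanishes on $S^c$,

$$\sum_{j\in S^c}w_j|h_j|\ge(1-1/p)\|h_{S^c}\|_1-\sqrt{\phi m}\,\|h-h^*\|.$$

Moreover, $\|r\|^2/(2\lambda_0)-\|r\|/\sqrt{2L}\ge-m\lambda_0/(2n)$. As $1/p\le\xi$, these bounds yield

$$F(b)\ge(1-2\xi)mt+W(b)-\sqrt{\phi m}\,\|h-h^*\|-m\lambda_0/(2n).\tag{6.3}$$

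By parts (b) and (c), there is $z$ with $Xz=Y-Xb^*$ and $\|z\|_1\le(1+3\xi)m\tilde t$. Comparing $b$ with $b^*+z$ gives

$$F(b)\le(1+3\xi)m\tilde t+W(b^*)+1/\lambda_0.\tag{6.4}$$

The vector $b^*$ minimizes the strongly convex function $\|\cdot-\beta_0\|^2/(2t)+W(\cdot)$. Hence

$$2t\{W(b)-W(b^*)\}\ge m(\tilde t^2-t^2)+\|h-h^*\|^2.$$

Set $E=m(t-\tilde t)^2+\|h-h^*\|^2$. The last display says that $E\le2t\{mt-m\tilde t+W(b)-W(b^*)\}$. By (6.3) and (6.4),

$$E\le2t\big\{2\xi mt+3\xi m\tilde t+\sqrt{\phi mE}+m\kappa\big\}.$$

Inserting $\tilde t\le t+\sqrt{E/m}$ and solving for $E$ gives $E\le Cm\{(\phi+\xi)t^2+\kappa t\}$. This proves (4.1).

Finally, $|h^*_j|=\min(|\beta_{0j}|,w_jt)$, so $m\tilde t^2\le1+N(x)+(\phi m+q/p^2)t^2$. Together with $t\le\tilde t+\sqrt{E/m}$, this proves (4.2). □

#### 6.2.2 Proof of Theorem 4.1

In case (ii), set $\delta=1$ and require $C_0\ge4$. In both cases we then have $m\ge(1+\delta)q_{\rm eff}\ge1$. Define

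$$\gamma_0=\frac\delta{16},\qquad M=\frac{\bar a}{\gamma_0},\qquad d_k=\frac{\log p}{\lambda_0^{(k)}},\qquad x_k=Md_k,\qquad \nu_k=\frac{N(x_k)}{mx_k^2}.$$

Then $\sqrt{\nu_k}\le(1+\delta)^{-1/2}\le1-4\gamma_0$ and $(1-\gamma_0)x_k\le x_{k+1}\le x_k$. We follow the sets

$$\mathcal M_k=\{j\notin S:|\beta^{(k)}_j|>ad_k\}\cup\{j:|\beta_{0j}|>x_k,\ |\beta_j^{(k)}|<\bar ad_k\}$$

and their relative sizes $\phi_k=|\mathcal M_k|/m$. By Lemma 2.1, $\mathcal M_k$ contains every coordinate misplaced at level $x_k$. So Lemma 4.1 applies to $b=\beta^{(k+1)}$ with $\phi=\phi_k$. Since $x_0>\|\beta_0\|$, we have $\phi_0=0$.

With $\varrho_k=\log p/(nd_k^2)\le144$, note that

$$\kappa/d_k\le\varrho_k+1/\log p,\qquad 1/(md_k^2)\le2\varrho_k.\tag{6.5}$$

*Step 1: the coefficients enter the slab.* Let $k_1$ be the first index with $x_k<\beta_{(q)}$. By (B), it occurs before the top rung, and $\varrho_k\to0$ uniformly over $k<k_1$. Let $e_p\to0$ bound $\xi$ and both quantities in (6.5) on this range.

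By (4.2), there is $\phi_*\in(0,1)$, depending only on $\delta$, such that for large $p$ the bound $\phi_k\le\phi_*$ implies

$$t\le(1-3\gamma_0)x_k\qquad\text{and}\qquad t^2\le C(\nu_k+e_p)x_k^2.$$

Every $j\in\mathcal M_{k+1}$ then satisfies $|b_j-b_j^*|\ge d_k$. Indeed, if $j\notin S$, then $b_j^*=0$ and $|b_j|>ad_{k+1}\ge d_k$. If $j\in S$, then $|b^*_j|\ge x_{k+1}-t\ge2\bar ad_k$, while $|b_j|<\bar ad_k$. Thus (4.1) gives

$$\phi_{k+1}\le C_1(\nu_k\phi_k+e_p),\qquad C_1=CM^2\ge1.\tag{6.6}$$

Let $J$ count the indices $k<k_1$ with $C_1\nu_k>1/2$. In case (ii), taking $C_0=4C_1$ makes $J=0$. In case (i), $J$ is bounded, because

$$\sum_{k<k_1}\nu_k=\frac1m\sum_{j\in S}\ \sum_{k<k_1:\,x_k\ge|\beta_{0j}|}\frac{\beta_{0j}^2}{x_k^2}\le\frac{q/m}{1-(1+\gamma)^{-2}}=O(1).$$

A product of $i$ consecutive factors $C_1\nu_k$ is at most $2^{-i}(2C_1)^J$. Induction in (6.6) therefore gives $\phi_k\le(2C_1)^{J+1}e_p$ for all $k\le k_1$. This tends to zero, so the requirement $\phi_k\le\phi_*$ holds throughout.

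*Step 2: the path reaches the top rung.* For $k\ge k_1$ we have $N(x_k)=0$. By (4.2) and (6.5), there is an absolute constant $\bar\phi\in(0,1/100]$ such that $\phi_k\le\bar\phi$ implies $t\le Cd_k$. Every $j\in\mathcal M_{k+1}$ has $|b_j-\beta_{0j}|\ge ad_k/2$. Hence

$$\phi_{k+1}\le4t^2/(ad_k)^2\le C/a^2\le\bar\phi$$

when $a$ is large. So $\phi_k\le\bar\phi$ for all $k\ge k_1$.

*Step 3: the remaining errors disappear.* This step adapts the multi-stage argument of Zhang (2010). Let $r^{\rm or}=Y-X\beta^{\rm or}$, so that $X_S'r^{\rm or}=0$. Gaussian tail bounds give, with probability tending to one,

$$\|X'r^{\rm or}\|_\infty\le\bar\lambda/4,\qquad \max_j\|X_j\|\le\bar\lambda/4,\qquad\|\beta^{\rm or}-\beta_0\|_\infty\le3\sqrt{\log p/n}.$$

On the top rung, put $\Delta=\beta^{(k+1)}-\beta^{\rm or}$ and $g=|\mathcal M_k|^{1/2}+p^{-1/2}$. Outside $\mathcal M_k$, the penalties in (2.1) are at most $\bar\lambda/p$ on $S$ and at least $3\bar\lambda/4$ on $S^c$. Comparison with $\beta^{\rm or}$ yields

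$$\tfrac12\|X\Delta\|^2+\tfrac12\bar\lambda\|\Delta_{S^c}\|_1\le\bar\lambda g\|\Delta\|+1.\tag{6.7}$$

Since $g\le\sqrt m/8$, this implies $\sqrt{2L}\|\Delta_{S^c}\|_1\le\sqrt n\|\Delta\|/4+1$. Lemma 6.1(a) then gives $\sqrt n\|\Delta\|/2\le\|X\Delta\|+1$. Returning to (6.7), we obtain

$$\|\Delta\|^2\le C(|\mathcal M_k|\log p+1)/n.\tag{6.8}$$

Each $j\in\mathcal M_{k+1}$ has $|\Delta_j|\ge ad_k$, where now $d_k^2=\log p/(144n)$. For large $a$, it follows that $|\mathcal M_{k+1}|\le(|\mathcal M_k|+1)/4$. These sets are therefore empty after at most $2\log p$ steps, and they stay empty. Lemma 2.1 and (6.8) give the first two conclusions.

Once $\mathcal M_k$ is empty, an exact step satisfies (6.7) without its final term. By (6.8), we then have $\|X\Delta\|\le1$. For $j\notin S$, it follows that $|X_j'(Y-X\beta^{(k+1)})|\le\bar\lambda/2$. The KKT conditions force $\beta_j^{(k+1)}=0$.

This argument used only the two penalty bounds stated before (6.7). They persist for all $\lambda_0\ge\bar\lambda$. On $S^c$ this is clear. On $S$, the iterate has magnitude at least $\beta_{(q)}/2$, so by (B) its penalty is at most

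$$\lambda_1+\lambda_0^2\,p^{D+a+4}e^{-\lambda_0\beta_{(q)}/4}\le\bar\lambda/p.\qquad\square$$

### 6.3 Proofs of Section 4.2

We first show that the span of a scheme's answers cannot have a small positive overlap with the weak coefficients. We then deform each call continuously to show that the overlap cannot cross this gap. Combining a forbidden overlap with continuity is an idea from the overlap gap literature (Gamarnik, 2021). The density formula and determinant comparison in Step 1 are in the spirit of objective perturbation (Chaudhuri et al., 2011).

Write $\beta_0=\beta^++\mu$, where $\mu$ retains the entries of magnitude at most $x$. Condition on $\beta^+$ throughout. The support $R$ of $\mu$ is then uniform among the remaining coordinates. For $V={\rm span}(\beta^+,b_1,\dots,b_K)$, put

$$s^2=1+\|\mu\|^2=1+N(x),\qquad \tau^2=1+\|P_V^\perp\mu\|^2,\qquad \rho(V)=s^2/\tau^2.$$

**Lemma 6.2.** *Under the conditions of Theorem 4.2, fix $\eta\in(0,\delta/4]$. There is $c>0$ such that, for large $p$ and uniformly over convex schemes,*

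$$\mathsf P\{1+\eta\le\rho(V)\le1+2\eta\}\le e^{-cn}.$$

#### 6.3.1 Proof of Lemma 6.2

Condition also on the scheme's private randomness. Put $\zeta=\eta^2/60$ and $\widetilde Y=Y-X\beta^+$. The event $\|X\|>3\sqrt p$ has exponentially small probability and may be discarded.

*Step 1: the law of the answers.* Fix a value $\mathbf b=(b_1,\dots,b_K)$, and hence $V$. Define

$$U={\rm span}(Y)+XV,\qquad T=(Y,XP_V,P_UX),\qquad \ell=\dim U\le K+2.$$

Everything the scheme sees is a function of $(\mathbf b,T)$. The stationarity equation for (4.3) is

$$\varsigma_kZ_k=X'(Xb_k-Y)+\nabla f_k(b_k).$$

Its right side is a bi-Lipschitz bijection in $b_k$. By change of variables, the density of the answers given $(X,Y)$ has the form

$$\Gamma(\mathbf b,T)\,\mathcal J(X),\qquad \mathcal J(X)=\prod_{k\le K}\det(X'X+H_k).\tag{6.9}$$

Here $H_k=\nabla^2f_k(b_k)\succeq\Lambda^{-1}I$ exists almost everywhere and is a function of $(\mathbf b,T)$.

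Let $\widetilde X$ have the same $T$ as $X$ and differ from it by a matrix of rank at most one. We have $\det(X'X+H)=\det H\prod_i\{1+\sigma_i^2(XH^{-1/2})\}$, and singular values interlace under a rank-one change. Thus, when $\|X\|\le3\sqrt p$,

$$\mathcal J(X)\le(1+9p\Lambda)^K\mathcal J(\widetilde X)=e^{o(n)}\mathcal J(\widetilde X).\tag{6.10}$$

*Step 2: the signal leaves a trace in $X'U$.* Fix $\mu$, and let $\bar V\subset\mathbb R^{p+1}$ be spanned by $V\times\{0\}$ and $(\mu,1)$. Then $U=\bar X\bar V$, and $T$ is equivalent to $(\bar XP_{\bar V},P_U\bar X)$. For deterministic $\mathbf b$, the conditional law of $P_U^\perp\bar X$ given $T$ is therefore that of $P_U^\perp GP_{\bar V}^\perp$, where $G$ is a standard Gaussian matrix.

For a fixed unit vector $h$, the event

$$\mathcal E_h=\Big\{\big|\,\|P_U^\perp\bar Xh\|^2/n-\|P_{\bar V}^\perp h\|^2\big|>\zeta^2/4\Big\}$$

has conditional probability at most $e^{-c_1n}$, by a $\chi^2_{n-\ell}$ tail bound.

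To transfer this to the actual, data-dependent answers, resample $G$ in the single direction $P_{\bar V}^\perp h$. This produces a rank-one modification $\widetilde X$ with the same $T$ and the same conditional law as $X$. Given $T$, it is independent of $\mathcal E_h$. By (6.10),

$$\mathsf E\big[\Gamma\mathcal J(X);\,\mathcal E_h,\ \|X\|\le3\sqrt p\big]\le e^{-c_1n+o(n)}\,\mathsf E[\Gamma\mathcal J(X)].$$

Integrating over $\mathbf b$ and using (6.9) shows that $\mathcal E_h$ is exponentially unlikely for the actual answers as well. So is the event $|\|\bar Xh\|^2/n-1|>\zeta^2/4$.

Let $\bar R=R\cup\{p+1\}$. Apply these bounds on a $1/4$-net of the unit sphere of $\mathbb R^{\bar R}$, with at most $9^{q+1}=e^{o(n)}$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. Outside an exponentially unlikely event, we obtain

$$\|P_{\bar V}h\|^2\le\|P_U\bar Xh\|^2/n+\zeta^2\|h\|^2\qquad\text{for all }h\in\mathbb R^{\bar R}.\tag{6.11}$$

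The unit vector $o=(P_V^\perp\mu,1)/\tau$ lies in $\bar V$. By (6.11), the functional $h\mapsto\langle o,h\rangle$ on $\mathbb R^{\bar R}$ is bounded by the norm of $(P_U\bar Xh/\sqrt n,\zeta h)$. By duality, some $u\in U$ with $\|u\|\le1$ satisfies $\|(o-\bar X'u/\sqrt n)_{\bar R}\|\le\zeta$. With $z=X'u+\sqrt nP_V\mu/\tau$, this gives

$$\|z_R-\sqrt n\,\mu_R/\tau\|\le\zeta\sqrt n,\qquad\|P_U(\widetilde Y-X\mu)\|\ge\sqrt n\,(1/\tau-\zeta).\tag{6.12}$$

When $\rho\le2$, we have $\|P_V\mu\|\le\tau$. So $z$ belongs to

$$\mathcal Z=\{X'u+\sqrt n\,v:\ u\in U,\ v\in V,\ \|u\|\le1,\ \|v\|\le1\},$$

a set determined by $(\mathbf b,T)$.

Let $\mathcal A$ be the event that all of the following hold:

- $1+\eta\le\rho\le1+2\eta$, and (6.12) holds for some $z\in\mathcal Z$;
- $\|\widetilde Y\|^2\le(1+\zeta)ns^2$ and $\|P_UX\|\le3\sqrt p$;
- $p^{-1}\#\{j:|X_j'u|>y\}\le2e^{-y^2/2}+2\omega$ for all $y>0$ and all $u\in U$ with $\|u\|\le1$.

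This event is determined by $(\mathbf b,T,\mu)$. In view of (6.2), it suffices to bound $\mathsf P(\mathcal A,\ \|X\|\le3\sqrt p)$.

*Step 3: a change of measure.* Under a reference law $\mathsf Q$, let $X$, $\mu$ and $\widetilde Y\sim\mathcal N(0,s^2I)$ be independent, and run the same scheme. Given $\mu$, the likelihood ratio of the data is

$$s^n\exp\{\|\widetilde Y\|^2/(2s^2)-\|\widetilde Y-X\mu\|^2/2\}.$$

Fix $\mathbf b$ again. Under $\mathsf Q$ and given $T$, the variable $\|P_U^\perp(\widetilde Y-X\mu)\|^2$ has the law of $(\tau^2-1)\chi^2_{n-\ell}$. The likelihood ratio of $T$ is therefore

$$\mathcal L_\mu=s^n\tau^{-(n-\ell)}\exp\big\{\|\widetilde Y\|^2/(2s^2)-\|P_U(\widetilde Y-X\mu)\|^2/2\big\}.$$

Given $(T,\mu)$, the two laws of $X$ differ only in the law of the independent component $P_U^\perp XP_V^\perp\mu$. They can thus be coupled so that the matrices differ by rank at most one. Apply (6.10), and integrate (6.9) over $\mathbf b$ and $\mu$. This gives

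$$\mathsf P(\mathcal A,\ \|X\|\le3\sqrt p)\le e^{o(n)}\,\mathsf E_{\mathsf Q}[\mathcal L_\mu;\mathcal A].\tag{6.13}$$

Under $\mathsf Q$, the vector $\mu$ is independent of $(\mathbf b,T)$.

*Step 4: counting supports.* Put $y_*^2=(2-\delta)L$ and $\Psi(y)=\min(y^2,y_*^2)/2$. On $\mathcal A$, condition (4.4) gives

$$n\mu_j^2/\tau^2\le2L(1-\delta)(1+2\eta)\le y_*^2.$$

When $\|P_UX\|\le3\sqrt p$, the set $\mathcal Z$ has dimension $O(K)$ and radius at most $4\sqrt p$. It therefore has a $\zeta\sqrt n$-net $\mathcal Z_0\subset\mathcal Z$ of size $e^{o(n)}$, chosen without reference to $\mu$. Clipping coordinates at $\pm y_*$ is a contraction that fixes $\sqrt n\mu/\tau$. By (6.12), some $z\in\mathcal Z_0$ therefore satisfies

$$\sum_{j\in R}\Psi(z_j)\ge\frac{n\|\mu\|^2}{2\tau^2}-3\zeta n.$$

The second part of (6.12) gives $\|P_U(\widetilde Y-X\mu)\|^2/2\ge n/(2\tau^2)-\zeta n$. Also $\tau^\ell=e^{o(n)}$ and $(1+\|\mu\|^2)/\tau^2=\rho$. On $\mathcal A$, we conclude that

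$$\mathcal L_\mu\le\exp\Big\{\frac n2(1+\log\rho-\rho)+5\zeta n+o(n)\Big\}\sum_{z\in\mathcal Z_0}\prod_{j\in R}e^{\Psi(z_j)}.\tag{6.14}$$

Since $1+\log\rho-\rho\le-\eta^2/3$, the first factor is at most $e^{-\eta^2n/12+o(n)}$.

It remains to average the products over $R$. The tail condition in $\mathcal A$, which does not involve $\mu$, implies

$$\frac1p\sum_je^{\Psi(X_j'u)}\le1+\int_0^{y_*}ye^{y^2/2}(2e^{-y^2/2}+2\omega)\,dy=O(L).$$

For $z=X'u+\sqrt nv\in\mathcal Z$, at most $n$ coordinates have $|\sqrt nv_j|>1$. They contribute at most $ne^{y_*^2/2}/p=o(1)$ to the corresponding average. For the other coordinates, $\Psi(z_j)\le\Psi(X_j'u)+y_*$. Hence $p^{-1}\sum_je^{\Psi(z_j)}\le e^{C\sqrt L}$.

By Maclaurin's inequality for sampling without replacement,

$$\mathsf E_R\prod_{j\in R}e^{\Psi(z_j)}\le\Big(\frac1{p-q}\sum_je^{\Psi(z_j)}\Big)^q\le e^{Cq\sqrt L}=e^{o(n)}.$$

Combining this with (6.13) and (6.14) proves the lemma. □

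#### 6.3.2 Proof of Theorem 4.2

Replacing $\Lambda$ by a fixed power, or $K$ by $K+1$, preserves $K\log\Lambda=o(n)$. We may restrict attention to the event that $\|X\|\le3\sqrt p$, and that $\varepsilon$ and all $Z_k$ have norm at most $2\sqrt p$.

For $\|v\|\le\Lambda$, a call with the penalty $g_v(b)=\Lambda^4\|b-v\|^2/2$ returns a point within $1/\Lambda$ of $v$. Projecting $\widetilde\beta$ onto the ball of radius $\Lambda$ does not increase its error. We can therefore append a last call whose answer is within $1/\Lambda$ of $\widetilde\beta$.

Let $V_k={\rm span}(\beta^+,b_1,\dots,b_k)$, so that $\rho(V_0)=1$. It suffices to prove that $\rho(V_{K+1})<1+\eta$ with probability tending to one, for each fixed $\eta\in(0,\delta/4]$.

Draw independent uniform unit vectors $v_k\in\mathbb R^p$. For $k\le K+1$ and $\alpha\in[0,1]$, consider the scheme which makes the first $k-1$ original calls and then submits

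$$\alpha f_k+(1-\alpha)g_{v_k},$$

with the original $\varsigma_k$ and $Z_k$. Denote its last answer by $b_k(\alpha)$, and put $V_{k,\alpha}=V_{k-1}+{\rm span}\{b_k(\alpha)\}$. Then $V_{k,1}=V_k$. By strong convexity, both the norm of $b_k(\alpha)$ and its Lipschitz constant in $\alpha$ are $\Lambda^{O(1)}$.

We next check that the new direction is not degenerate. The stationarity map $b\mapsto Z_k$ is $\Lambda^{O(1)}$-Lipschitz. Cover the relevant ball of $V_{k-1}$ by $\Lambda^{O(K)}$ balls of radius $\Lambda^{-C_2}$, with $C_2$ a large constant. If ${\rm dist}\{b_k(\alpha),V_{k-1}\}\le\Lambda^{-C_2}$, then $Z_k$ lies in one of $\Lambda^{O(K)}$ unit balls that are independent of $Z_k$. Each has Gaussian measure at most $e^{-p}$. For fixed $(k,\alpha)$, this event therefore has probability at most $e^{-p+o(n)}$.

Now let $\alpha$ run over a grid of mesh $\Lambda^{-C_3}$ containing 0 and 1, with $C_3$ large. There are $e^{o(n)}$ pairs $(k,\alpha)$. By a union bound, the following hold for all of them with probability tending to one.

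1. No $\rho(V_{k,\alpha})$ lies in $[1+\eta,1+2\eta]$. This is Lemma 6.2.

2. Between adjacent grid points, $1/\rho$ changes by at most $2/\Lambda$. Indeed, by non-degeneracy, the unit vector along $P_{V_{k-1}}^\perp b_k(\alpha)$ moves by at most $1/\Lambda$.

3. From $V_{k-1}$ to $V_{k,0}$, the value of $1/\rho$ changes by less than $\eta/2$. Indeed, $b_k(0)$ is within $1/\Lambda$ of $v_k$. Concentration on the sphere gives $\|P_{V_{k-1}}v_k\|\le1/2$ and $|\langle P_{V_{k-1}}^\perp\mu,v_k\rangle|\le\eta s/10$.

Traverse the pairs $(k,\alpha)$ in lexicographic order. The value of $1/\rho$ starts at 1 and moves in steps smaller than $\eta/2$. It never enters $[(1+2\eta)^{-1},(1+\eta)^{-1}]$, an interval of length at least $\eta/2$. It therefore stays above this interval, and

$$1+{\rm dist}(\beta_0,V_{K+1})^2>\frac{1+N(x)}{1+\eta}.$$

Since $\widetilde\beta$ is within $1/\Lambda$ of $V_{K+1}$ and $\eta$ is arbitrary, the theorem follows. □

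## References

Amelunxen, D., Lotz, M., McCoy, M., and Tropp, J. (2014), "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 3, 224–294.

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A., and Zadik, I. (2022), "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," arXiv:2205.09727.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Candès, E., Wakin, M., and Boyd, S. (2008), "Enhancing sparsity by reweighted $\ell_1$ minimization," *Journal of Fourier Analysis and Applications*, 14, 877–905.

Celentano, M. and Montanari, A. (2022), "Fundamental barriers to high-dimensional regression with convex penalties," *The Annals of Statistics*, 50, 170–196.

Celentano, M., Montanari, A., and Wu, Y. (2020), "The estimation error of general first order methods," *Conference on Learning Theory*.

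Chaudhuri, K., Monteleoni, C., and Sarwate, A. (2011), "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, 12, 1069–1109.

Donoho, D. and Tanner, J. (2009), "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the American Mathematical Society*, 22, 1–53.

Fan, J., Xue, L., and Zou, H. (2014), "Strong oracle optimality of folded concave penalized estimation," *The Annals of Statistics*, 42, 819–849.

Fletcher, A., Rangan, S., and Goyal, V. (2012), "Ranked sparse signal support detection," *IEEE Transactions on Signal Processing*, 60, 5919–5931.

Gamarnik, D. (2021), "The overlap gap property: A topological barrier to optimizing over random structures," *Proceedings of the National Academy of Sciences*, 118.

Gamarnik, D. and Zadik, I. (2022), "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *The Annals of Statistics*, 50, 880–903.

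Gordon, Y. (1988), "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 84–106.

Joseph, A. and Barron, A. (2014), "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Transactions on Information Theory*, 60, 919–942.

Khajehnejad, M. A., Xu, W., Avestimehr, A. S., and Hassibi, B. (2015), "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Transactions on Information Theory*, 61, 5116–5128.

Morita, K., Ricci-Tersenghi, F., and Ohzeki, M. (2026), "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511.

Ročková, V. and George, E. (2018), "The Spike-and-Slab LASSO," *Journal of the American Statistical Association*, 113, 431–444.

Takeuchi, K. (2025), "Generalized approximate message-passing for compressed sensing with sublinear sparsity," *IEEE Transactions on Information Theory*, 71.

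Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015), "Regularized linear regression: A precise analysis of the estimation error," *Conference on Learning Theory*.

Wang, Y. and Yin, W. (2010), "Sparse signal reconstruction via iterative support detection," *SIAM Journal on Imaging Sciences*, 3, 462–491.

Wang, Z., Liu, H., and Zhang, T. (2014), "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *The Annals of Statistics*, 42, 2164–2201.

Wojtaszczyk, P. (2010), "Stability and instance optimality for Gaussian measurements in compressed sensing," *Foundations of Computational Mathematics*, 10, 1–13.

Zhang, T. (2010), "Analysis of multi-stage convex relaxation for sparse regularization," *Journal of Machine Learning Research*, 11, 1081–1107.

Zheng, L., Maleki, A., Weng, H., Wang, X., and Long, T. (2017), "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Transactions on Information Theory*, 63, 6896–6935.

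Zou, H. and Li, R. (2008), "One-step sparse estimates in nonconcave penalized likelihood models," *The Annals of Statistics*, 36, 1509–1533.
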